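\documentclass{article}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newenvironment{program}{\tt\begin{tabbing}1234\=123456\=\kill}{\end{tabbing}}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\square$\par\medskip}
\newcommand{\la}{\ensuremath{\:\leftarrow\:}}
\newcommand{\Var}{\mathit{Var}}
\newcommand{\Rel}{\mathit{Rel}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\seq}[1]{\mathbf{#1}}

\title{A Short Termination Proof for\\ Input-Consuming Derivations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bossi, Etalle and Rossi proved that a nicely-moded, quasi recurrent
logic program has no infinite input-consuming derivation from a
nicely-moded query, and that this remains true when the program extends
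a nicely-moded module with the same termination property.

We give a short, self-contained proof of this theorem. It needs one
lemma, about a single resolution step, and no switching lemma. The
inputs of each resolved atom are kept in the query; along the leftmost
infinite branch of a derivation they become constant, and their final
levels can be compared.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%

Under \emph{dynamic scheduling}, the atoms of a query behave like
coroutines, each advancing when enough data has reached it. Smaus
\cite{Sma99} modelled this behavior by \emph{input-consuming}
derivations, in which any atom may be resolved as long as the step
leaves its input arguments as they are.

An example shows why termination is delicate in this setting. Take the
program \texttt{APPEND}
\begin{program}
\> mode app(In,In,Out).\\[1mm]
\> app([ ],Ys,Ys).\\
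\> app([X|Xs],Ys,[X|Zs]) \la app(Xs,Ys,Zs).
\end{program}
and the query
\begin{program}
\> app([a,b],[ ],Xs), app(Xs,[c],Ys).
\end{program}
Every recursive call has a smaller first argument than its caller. Yet
the first argument of the second atom does not decrease over time: it
shrinks when that atom takes a step, and grows when the first atom takes
one. Its size at the moment of selection therefore gives no bound on the
work still to be done.

Bossi, Etalle and Rossi \cite{BER02} showed that, for
\emph{nicely-moded} programs and queries, a decrease from caller to
recursive call (\emph{quasi recurrency}) is nevertheless enough. They
rearrange the derivation so that producers run before consumers. This
takes a left switching lemma, a reduction to one-atom queries, and a
separate proof that the inputs of such a query are never instantiated.
These rest in turn on imported results about unification and about the
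persistence of nicely-modedness.

\subsection*{Contributions of this paper}

We prove the main termination theorem of \cite{BER02}, in its full
modular form, without rearranging anything. When an atom is resolved, we
leave a \emph{record} of its inputs in its place. Later substitutions
act on the record as well as on the body atoms, so caller and callee
remain related by an instance of the clause. A record can change only
when a step takes place to its left, and for a record on the leftmost
infinite branch this happens finitely often. It then suffices to compare
the final values.

The only tool needed is the known fact that an input-consuming step with
a nicely-moded clause keeps a query nicely-moded and does not affect the
atoms on its left. We give a direct proof of this too. It uses the
definition of a most general unifier and no unification algorithm. The
whole argument consists of Lemma~\ref{lem:step} and the proof of
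Theorem~\ref{thm:modular}.

Sections~\ref{sec:prel} and~\ref{sec:modes} fix the definitions.
Section~\ref{sec:step} proves the lemma, and Section~\ref{sec:term} the
theorem. For completeness, Section~\ref{sec:nec} proves the converse for
simply-moded, input-recursive programs, essentially as in \cite{BER02}.
Section~\ref{sec:appl} examines the hypotheses, and
Section~\ref{sec:concl} compares the proof with earlier work.

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}
\label{sec:prel}
%%%%%%%%%%%%%%%%%%%%%%%%

We work in the setting of \cite{BER02}; see \cite{Apt97} for background.
Bold letters stand for finite sequences.

\subsection{Terms and Substitutions}

We write $\Var(o)$ for the set of variables of an object $o$, and call
$o$ \emph{linear} if no variable occurs in it twice. A unifier $\theta$
of two atoms is \emph{most general} (an \emph{mgu}) if each of their
unifiers has the form $\theta\gamma$. It is \emph{relevant} if its
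bindings mention only variables of the two atoms.

Two terms, sequences or queries have the same \emph{shape} if they
become equal when all variables are replaced by one and the same symbol.

\begin{remark}
\label{rem:shape}
If $\seq t$ is linear and $\seq w$ has the same shape as an instance of
$\seq t$, then $\seq w$ is an instance of $\seq t$. Indeed, $\seq w$
carries the function symbols of $\seq t$ at the same places, and each
variable can be mapped to the subterm of $\seq w$ at the unique place
where that variable occurs in $\seq t$.
\end{remark}

\subsection{Programs and Derivations}

A \emph{query} is a finite sequence of atoms, and a \emph{program} is a
finite set of clauses $H\la\seq B$. The predicate symbol of an atom $A$
is $\Rel(A)$. A \emph{derivation step} has the form
\[
\seq A,B,\seq C\stackrel{\theta}{\Longrightarrow}
(\seq A,\seq B,\seq C)\theta ,
\]
where $H\la\seq B$ is a variant of a program clause and $\theta$ is an
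mgu of $H$ and the \emph{selected atom} $B$. In a \emph{derivation},
each clause variant shares no variable with the initial query or with
the clauses and substitutions used before. As in \cite{BER02}, all mgu's
in derivations are relevant.

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Modes and Input-Consuming Derivations}
\label{sec:modes}
%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Input-Consuming Derivations}

Each predicate has a \emph{mode}, which declares each of its argument
positions to be an input or an output. In the notation
$p(\seq s,\seq t)$, the inputs are $\seq s$ and the outputs are
$\seq t$. The input and output arguments of a query $Q$ are denoted by
$\In(Q)$ and $\Out(Q)$.

\begin{definition}[Input-Consuming]
A step with selected atom $p(\seq s,\seq t)$ and mgu $\theta$ is
\emph{input-consuming} if $\seq s\theta=\seq s$. An
\emph{input-consuming derivation} is one made of such steps.
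\end{definition}

\subsection{Nicely-Moded Programs}

\begin{definition}[Nicely-Moded]
\mbox{}
\begin{itemize}
\item A query $p_1(\seq s_1,\seq t_1),\ldots,p_n(\seq s_n,\seq t_n)$ is
\emph{nicely-moded} if $\seq t_1,\ldots,\seq t_n$ is linear and
$\Var(\seq s_i)\cap\Var(\seq t_j)=\emptyset$ whenever $i\leq j$.
\item A clause $H\la\seq B$ is \emph{nicely-moded} if $\seq B$ is
nicely-moded and no variable of $\In(H)$ occurs in $\Out(\seq B)$.
\item A \emph{nicely-moded program} is one made of such clauses.
\end{itemize}
\end{definition}

We shall use a familiar rewording. Read a query from left to right,
taking the inputs of each atom before its outputs. Then the query is
nicely-moded iff
\begin{quote}
\emph{every occurrence of a variable in an output position is the first
occurrence of that variable.}
\end{quote}
In particular, deleting atoms from a nicely-moded query leaves it
nicely-moded.

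%%%%%%%%%%%%%%%%%%%%%%%%
\section{The One-Step Lemma}
\label{sec:step}
%%%%%%%%%%%%%%%%%%%%%%%%

The statement below is due to Smaus \cite{SmaThesis}. To prove it, we
build a unifier of the same shape as the mgu for which the conclusion
can be read off. The mgu cannot identify two variable occurrences that
this unifier keeps apart.

\begin{lemma}[One-Step]
\label{lem:step}
Let the query $Q:=\seq A,p(\seq s,\seq t),\seq C$ and the clause
$c:=p(\seq u,\seq v)\la\seq B$ be nicely-moded and variable disjoint.
Let $\theta$ be a relevant mgu of $p(\seq s,\seq t)$ and
$p(\seq u,\seq v)$ with $\seq s\theta=\seq s$. Then
\begin{itemize}
\item[(i)] $\seq A\theta=\seq A$;
\item[(ii)] $(\seq A,\seq B,\seq C)\theta$ is nicely-moded.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\theta$ is relevant and fixes $\seq s$, it moves only variables
of $\seq t$ and of $c$. None of these occurs in $\seq A$, which gives
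(i).

For (ii), put $Y:=\Var(c)\setminus\Var(\seq u)$. The sets
$\Var(\seq s)$, $\Var(\seq t)$, $\Var(\seq u)$ and $Y$ are pairwise
disjoint. Define a substitution $\lambda$ on $\Var(c)\cup\Var(\seq t)$
as follows, and let it fix all other variables.
\begin{itemize}
\item On $\Var(\seq u)$, it agrees with $\theta$. Thus
$\seq u\lambda=\seq s=\seq s\lambda$.
\item For $y\in Y$, obtain $y\lambda$ from $y\theta$ by replacing each
variable occurrence with a fresh variable. No fresh variable is used
twice in this process.
\item Now $\seq v\lambda$ is determined, and has the shape of
$\seq v\theta=\seq t\theta$. By Remark~\ref{rem:shape}, we can define
$\lambda$ on $\Var(\seq t)$ so that $\seq t\lambda=\seq v\lambda$.
\end{itemize}
By construction, $x\lambda$ and $x\theta$ have the same shape for every
variable $x$. Moreover, $\lambda$ unifies the two atoms, so
$\lambda=\theta\gamma$ for some $\gamma$. Hence two places that hold the
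same variable in $(\seq A,\seq B,\seq C)\theta$ also hold the same
variable in $(\seq A,\seq B,\seq C)\lambda$. It is therefore enough to
check that each output occurrence of a variable $z$ in the latter query
is the first occurrence of $z$.

$(a)$ If it lies in $\seq A\lambda=\seq A$, this holds because $Q$ is
nicely-moded.

$(b)$ If it lies in $\seq B\lambda$, it comes from an output occurrence
of some $y$ in $\seq B$. As $c$ is nicely-moded, $y\in Y$ and this is
the first occurrence of $y$ in $\seq B$. So $z$ is fresh. It occurs once
in $y\lambda$, and occurs neither in $\seq A$ nor in the image of
another variable of $c$. The claim follows.

$(c)$ Suppose it lies in $\seq C\lambda$. The variables of
$\Out(\seq C)$ occur neither in $p(\seq s,\seq t)$ nor in $c$. So they
are absent from $\seq B$, and $\lambda$ neither moves nor introduces
them. Their output occurrences, which are first in $Q$, thus remain
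first.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Termination}
\label{sec:term}
%%%%%%%%%%%%%%%%%%%%%%%%

We recall from \cite{BER02} the property to be established and the
criterion for it.

\subsection{Input Terminating Programs}

\begin{definition}[Input Termination]
A program is \emph{input terminating} if no nicely-moded query has an
infinite input-consuming derivation in it.
\end{definition}

\begin{definition}[Moded Level Mapping]
A \emph{moded level mapping} assigns to each atom $A$, ground or not, a
natural number $|A|$ that is invariant under renaming and does not
depend on $\Out(A)$.
\end{definition}

\subsection{Quasi Recurrency}

For a program $P$, let $\sqsupseteq$ be the least preorder on predicates
such that $\Rel(H)\sqsupseteq\Rel(B)$ for every clause
$H\la\seq A,B,\seq C$ of $P$. We write $p\simeq q$ when
$p\sqsupseteq q$ and $q\sqsupseteq p$.

\begin{definition}[Quasi Recurrency]
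A program $P$ is \emph{quasi recurrent} if there is a moded level
mapping such that $|H\theta|>|B\theta|$ for every substitution $\theta$
and every clause $H\la\seq A,B,\seq C$ of $P$ with
$\Rel(H)\simeq\Rel(B)$.
\end{definition}

For instance, let $\mathit{TSize}(t)$ count the occurrences of function
and constant symbols in $t$. Then \texttt{APPEND} is quasi recurrent
with $|\mathtt{app}(r,s,t)|=\mathit{TSize}(r)$.

\begin{theorem}
\label{thm:plain}
Every nicely-moded, quasi recurrent program is input terminating.
\end{theorem}

\begin{proof}
This is Theorem~\ref{thm:modular} below with $R$ empty.
\end{proof}

\subsection{Modular Termination}

A program $P$ \emph{extends} a program $R$ if no predicate in a clause
head of $P$ occurs in $R$. The next statement is Theorem~24 of
\cite{BER02}.\footnote{We use the numbering of the arXiv version. That
$R$ is nicely-moded is a standing assumption there (Section~3.3) and is
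not repeated in the statement. Example~\ref{ex:R} shows that it is
needed.}

\begin{theorem}
\label{thm:modular}
Let $P$ and $R$ be nicely-moded programs, where $P$ extends $R$. If $P$
is quasi recurrent and $R$ is input terminating, then $P\cup R$ is input
terminating.
\end{theorem}

\begin{proof}
Suppose that a nicely-moded query $Q_0$ has an infinite input-consuming
derivation in $P\cup R$.

\smallskip
\emph{Records.}
The \emph{record} of an atom $A=p(\seq s,\seq t)$ is
$\overline A:=\overline p(\seq s)$, where $\overline p$ is a new
predicate with input positions only. Put $|\overline A|:=|A|$, which is
well defined because the level mapping is moded. If $H\la\seq B$ is
nicely-moded, then so is $H\la\overline H,\seq B$. Replay the derivation
with these enlarged clauses, keeping the selected atoms and the mgu's.
We obtain an input-consuming derivation
\[
Q_0\stackrel{\theta_1}{\Longrightarrow}Q_1
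\stackrel{\theta_2}{\Longrightarrow}Q_2\Longrightarrow\cdots
\]
in which each selected atom leaves its record in its place. By
Lemma~\ref{lem:step}, every $Q_n$ is nicely-moded, and no step changes
anything to the left of its selected atom.

\smallskip
\emph{The leftmost infinite branch.}
Regard an atom occurrence as a \emph{node} that keeps its identity when
it is instantiated or turned into a record. When a node is selected, the
body atoms inserted after its record become its children. The nodes form
an infinite, finitely branching forest whose roots are the atoms of
$Q_0$, and $Q_n$ lists in preorder the nodes created so far.

Let $a_0$ be the leftmost root with an infinite subtree, and let
$a_{i+1}$ be the leftmost child of $a_i$ with an infinite subtree. Only
finitely many nodes ever stand to the left of $a_i$: its ancestors, and
the nodes in the finite subtrees passed over in choosing
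$a_0,\ldots,a_i$. Each node is selected at most once. So there is an
$N_i$ such that, from $Q_{N_i}$ on, $a_i$ is a record and every step
takes place to its right. From then on this record does not change. Let
$\ell_i$ be its final level.

\smallskip
\emph{Case 1: every $a_i$ is resolved with a clause of $P$.}
Let $p_i$ be the original predicate of $a_i$. Then
$p_0\sqsupseteq p_1\sqsupseteq\cdots$. There are finitely many
predicates, so $p_i\simeq p_{i+1}$ for all large $i$. Fix such an $i$.
Let step $m$ resolve $a_i$, let $H$ be the head of the clause variant
used, and let $B$ be the body atom that gives $a_{i+1}$. Take
$n\geq\max(N_i,N_{i+1})$ and $\theta:=\theta_m\cdots\theta_n$. In $Q_n$,
the nodes $a_i$ and $a_{i+1}$ are the records of $H\theta$ and
$B\theta$. Quasi recurrency gives
\[
\ell_i=|H\theta|>|B\theta|=\ell_{i+1}.
\]
This cannot hold for all large $i$.

\smallskip
\emph{Case 2: some $a_i$ is resolved with a clause of $R$.}
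Since $P$ extends $R$, all steps below $a_i$ use clauses of $R$. For
$n\geq N_i$, let $\seq D_n$ consist of the atoms of $Q_n$ that lie below
$a_i$ and are not records. This query is nicely-moded. The step from
$Q_n$ selects an atom either in $\seq D_n$ or to the right of
$\seq D_n$. In the first situation, which arises infinitely often,
$\seq D_n\Longrightarrow\seq D_{n+1}$ is an input-consuming step in $R$.
In the second, $\seq D_{n+1}=\seq D_n$. Omitting the steps of the second
kind leaves an infinite input-consuming derivation of $\seq D_{N_i}$ in
$R$, contrary to the hypothesis on $R$.
\end{proof}

\begin{example}
Write $\langle r\rangle$ for a record of an \texttt{app} atom, showing
only its first argument. In the query of the introduction, one step on
the left followed by one on the right gives
\[
\langle\mathtt{[a,b]}\rangle,\ \mathtt{app([b],[\,],X1)},\
\langle\mathtt{[a|X1]}\rangle,\ \mathtt{app(X1,[c],Y1)}.
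\]
Another step on the left turns the last two entries into
\[
\langle\mathtt{[a,b|X2]}\rangle,\ \mathtt{app([b|X2],[c],Y1)}.
\]
Their levels rise from $2$ and $0$ to $4$ and $2$. The child has reached
the level that its parent had when selected, but it remains below the
parent's record.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Termination: The Converse}
\label{sec:nec}
%%%%%%%%%%%%%%%%%%%%%%%%

For a smaller class of programs, quasi recurrency is also necessary
\cite[Theorem~34]{BER02}. We include that argument in condensed form, so
that the whole characterization is proved here. The only change is that
we measure the height of a tree instead of counting its nodes.

\begin{definition}[Simply-Moded, Input-Recursive]
\mbox{}
\begin{itemize}
\item A nicely-moded program is \emph{simply-moded} if all output
arguments of its body atoms are variables.
\item A program is \emph{input-recursive} if
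$\Var(\In(B))\subseteq\Var(\In(H))$ for each of its clauses
$H\la\seq A,B,\seq C$ with $\Rel(H)\simeq\Rel(B)$.
\end{itemize}
\end{definition}

\begin{theorem}
A simply-moded, input-recursive program is input terminating iff it is
quasi recurrent.
\end{theorem}

\begin{proof}
One direction is Theorem~\ref{thm:plain}. For the other, let the program
be input terminating. Define $|p(\seq s,\seq t)|$ as the greatest length
of an input-consuming derivation of the nicely-moded query
$p(\seq s,\seq x)$, where $\seq x$ consists of distinct variables not in
$\seq s$. A query has finitely many resolvents up to renaming, so the
maximum exists by K\"onig's Lemma. This defines a moded level mapping.

Consider a clause $c:=p(\seq u,\seq v)\la\seq A,q(\seq s,\seq y),\seq C$
with $p\simeq q$, and an instance $c\sigma$. After renaming $c$ and
adjusting $\sigma$, we may assume that $c$ and $c\sigma$ are variable
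disjoint. Let $\sigma_0$ be the restriction of $\sigma$ to
$\Var(\seq u)$, and let $\seq x$ be distinct fresh variables. Then
$\sigma_0\cup\{\seq x/\seq v\sigma_0\}$ is a relevant mgu of
$p(\seq u\sigma,\seq x)$ and $p(\seq u,\seq v)$, and it fixes
$\seq u\sigma$.

By hypothesis, $\Var(\seq s)\subseteq\Var(\seq u)$, and $\seq y$
consists of distinct variables outside $\seq u$. So the resolvent
contains $q(\seq s\sigma,\seq y)$, where $\seq y$ is disjoint from
$\seq s\sigma$. Any input-consuming derivation of this atom can be
carried out inside the resolvent, once its clauses are renamed apart.
Hence $|p(\seq u,\seq v)\sigma|\geq 1+|q(\seq s,\seq y)\sigma|$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Applicability}
\label{sec:appl}
%%%%%%%%%%%%%%%%%%%%%%%%

Theorem~\ref{thm:modular} asks for no level mapping on the module $R$.
The condition on the modes of $R$, however, cannot be dropped.

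\begin{example}
\label{ex:R}
With modes \texttt{p(In)}, \texttt{r(In)} and \texttt{q(Out)}, consider
\begin{program}
\> $P:$ \> p(f(X)) \la r(X), p(X).\\[1mm]
\> $R:$ \> r(X) \la q(X).\\
\> \> q(f(Y)).
\end{program}
The program $P$ extends $R$, is nicely-moded, and is quasi recurrent
with $|\mathtt p(t)|=\mathit{TSize}(t)$. The program $R$ has no
recursion, so it is input terminating, but its first clause is not
nicely-moded. Their union has the infinite input-consuming derivation
\[
\mathtt{p(f(X))}\Longrightarrow\mathtt{r(X),p(X)}\Longrightarrow
\mathtt{q(X),p(X)}\Longrightarrow\mathtt{p(f(Y))}\Longrightarrow\cdots
\]
\end{example}

Two other assumptions can be relaxed without changing the proof of
Theorem~\ref{thm:modular}. First, the programs may have infinitely many
clauses, provided that they use finitely many predicates. This covers
built-ins described by infinite sets of facts. Second, the levels may
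lie in any well-founded order, as is familiar for the leftmost selection
rule \cite{DS01}.

\begin{example}
The program \texttt{ACKERMANN} is nicely-moded.
\begin{program}
\> mode ack(In,In,Out).\\[1mm]
\> ack(0,N,s(N)).\\
\> ack(s(M),0,V) \la ack(M,s(0),V).\\
\> ack(s(M),s(N),V) \la ack(s(M),N,W), ack(M,W,V).
\end{program}
Give $\mathtt{ack}(m,n,v)$ the level
$(\mathit{TSize}(m),\mathit{TSize}(n))$, ordered lexicographically. In
every clause instance, each body atom has a lower level than the head.
Thus the program is input terminating.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion and Related Works}
\label{sec:concl}
%%%%%%%%%%%%%%%%%%%%%%%%

The theorems proved here belong to Bossi, Etalle and Rossi \cite{BER02},
who removed the well-modedness assumption from a result of Smaus
\cite{Sma99}. Theirs is the only earlier proof of
Theorem~\ref{thm:modular} that we know of. From its Lemma~22 we take the
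idea of following the leftmost atom that accounts for infinitely many
steps.

The saving lies in what is done with that atom. In \cite{BER02} it is
given a derivation of its own, to which an induction hypothesis can be
applied. This requires the left switching lemma and the reduction to
one-atom queries (Lemmas~13 and~22, Corollaries~14 and~23). We leave the
atom where it is and wait for its record to settle, so none of these is
needed. In particular, we do not reprove the switching lemma, which has
its own interest.

The original proof also needs the fact that a variable outside the
outputs of the initial query $Q$ is never instantiated (Lemma~10,
Claim~11 and Corollary~12), which it obtains by an induction with nested
cases. Records make this a special case of Lemma~\ref{lem:step}: an atom
holding these variables as inputs can be placed in front of $Q$, where
no step changes it.

Persistence of nicely-modedness, which \cite{BER02} quotes from
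\cite{SmaThesis}, goes back to work on the occur-check by Apt and
Pellegrini \cite{AP94} and Chadha and Plaisted \cite{CP94}. They treat
the leftmost selection rule and clause heads with linear inputs. Apt and
Luitjes \cite{AL95} state it for other selection rules, and Drabent
\cite{Dra22} gives a detailed proof for the related class of tidy
programs. The underlying fact is that unification with a linear,
variable disjoint term creates no sharing among the variables of the
other term. This is well known; see for example \cite{NKN25} for a proof
that follows a unification algorithm. The substitution $\lambda$ in
Lemma~\ref{lem:step} replaces such an analysis.

Keeping resolved atoms in the goal is an old device, found in model
elimination \cite{Lov68} and SL-resolution \cite{KK71}. Here only the
inputs are kept, which is what makes the enlarged clauses nicely-moded.
Extracting an infinite chain of calls from an infinite computation is
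likewise the basis of the dependency pair method \cite{AG00}.

Finally, Bossi, Etalle, Rossi and Smaus \cite{BERS01,BERS04} use models
to characterize termination of input-consuming derivations without
assuming input-recursiveness; see also the survey \cite{PRS02}. Their
criterion handles programs such as quicksort, but it is restricted to
simply-moded programs and queries, so it does not contain
Theorem~\ref{thm:modular}. The development in \cite{BERS01} itself
relies on Lemma~10 and the switching lemma of \cite{BER02}.

\end{document}
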